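\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Quadratic Control Lyapunov Functions and Constant Control for Noisy and Monomial Bilinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers for Koopman-based bilinear models are often built from quadratic control Lyapunov functions (CLFs). Hanna, Hoischen, Hirche and Lederer showed that a quadratic CLF exists only if some constant input is stabilizing, provided that a semidefinite relaxation is exact. They proved exactness for one input and gave numerical evidence for several inputs in high dimension. We prove three multi-input results without this assumption. First, consider any norm-bounded model of large dimension $N$ with at most $cN$ inputs, perturbed by independent Gaussian errors of any fixed positive level. Outside an event of exponentially small probability, every quadratic CLF yields a constant input whose normalized closed-loop matrix either has only a prescribed small fraction of its eigenvalues to the right of a prescribed positive margin, or lies within $\exp(-cN^{1/5})$ of a Hurwitz matrix. A two-input example shows that exact stabilization cannot be concluded in this generality. Second, for Gaussian models with a fixed noncritical damping and at most $cN$ inputs, the exact equivalence holds with exponentially high probability, and both properties have the same sharp damping threshold. Third, the exact equivalence holds for every Taylor-truncated monomial model of degree at least two at a common equilibrium, with any number of inputs.
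\end{abstract}

\section{Introduction}\label{sec:intro}

The Koopman operator \cite{koopman} describes nonlinear dynamics through their linear action on observables. For a control-affine plant, a finite dictionary of observables leads to a bilinear model \cite{goswami}, whose dimension $N$ is usually much larger than the number $m$ of inputs. A common way to stabilize such a model is to search for a quadratic control Lyapunov function (CLF) $\frac12z^\top Qz$, see, e.g., \cite{huang}. It is therefore important to know when this search can succeed.

If a constant input makes the model asymptotically stable, Lyapunov's equation supplies a quadratic CLF. Hanna, Hoischen, Hirche and Lederer \cite[Theorem~1]{hanna} proved the converse under \emph{SDP-exactness}: the nonconvex quadratic program that tests $Q$ is assumed to be solved exactly by its semidefinite programming (SDP) relaxation. They verified this for $m=1$, where the converse also follows from Finsler's lemma \cite{finsler}. For $N\gg m\ge2$, they hypothesized that constant control remains almost necessary, and supported this by simulations with randomly drawn $Q$.

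Exactness of relaxations has been proved for several classes of random quadratic programs \cite{burer,wang}, and the solvability of random quadratic equations is studied in \cite{barvinok,subag}. Results of this type correspond to fixing $Q$ before the model is drawn. A designer, however, chooses the $N(N+1)/2$ entries of $Q$ after seeing the model, and may make $Q$ arbitrarily ill-conditioned. We know of no high-dimensional multi-input result that covers all $Q$ at once. For structured systems, the closest result is due to Blanchini, Colaneri and Valcher \cite{blanchini}: a positive switched system has a smooth homogeneous co-positive CLF exactly when it has a Hurwitz convex combination.

We prove three results that cover all $Q$ and do not assume SDP-exactness.
\begin{enumerate}
\item For $N$ large and $m\le cN$, a quadratic CLF forces \emph{approximate} stabilization by a constant input, under a regularity condition that does not involve $Q$ (Theorem~\ref{thm:main}). Any norm-bounded model with independent Gaussian errors of fixed positive level satisfies this condition with probability at least $1-e^{-cN}$ (Theorem~\ref{thm:noisy}). Exact stabilization can fail in this class (Lemma~\ref{lem:example}).
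\item For Gaussian models with fixed damping $\mu\ne1$, $N$ large and $m\le cN$, the \emph{exact} equivalence of \cite{hanna} holds with probability at least $1-e^{-cN}$. Both properties hold for $\mu>1$ and both fail for $\mu<1$ (Theorem~\ref{thm:gauss}). For this nonexistence of quadratic CLFs, the linear range of $m$ is optimal up to the constant.
\item For Taylor-truncated monomial models of degree at least two, the exact equivalence holds deterministically, in every dimension and for every $m$ (Theorem~\ref{thm:monomial}).
\end{enumerate}

Section~\ref{sec:background} introduces the models, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:conclusion} discusses their scope.

\section{Koopman Operator Background}\label{sec:background}

Consider\footnote{\textbf{Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. Distances to sets of matrices are measured in $\|\cdot\|_F$. The unit sphere of $\R^{m+1}$ is $\Sph^m$, with coordinates indexed by $0,\dots,m$. We put $\sym(X)=\frac12(X+X^\top)$ and write $P_{\mathcal E}$ for the orthogonal projection onto a subspace $\mathcal E$. Eigenvalues are counted with algebraic multiplicity. A matrix is Hurwitz if all its eigenvalues have negative real part.}
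a plant $\dot x=f(x)+\sum_{i=1}^mg_i(x)u_i$ and a dictionary of $N$ observables. Approximating their Lie derivatives within the span of the dictionary gives a model
\begin{equation}\label{eq:system}
\dot z=A_uz,\qquad A_u=A+\sum_{i=1}^mu_iB_i,\qquad z\in\R^N,\ u\in\R^m.
\end{equation}
We write $M_0=A$, $M_i=B_i$ and $M(w)=\sum_{i=0}^mw_iM_i$, and use the same notation for other families of matrices. Three classes of models will be considered.

A \emph{Gaussian matrix} is a real $N\times N$ matrix with independent centered normal entries of variance $1/N$. Let $G_0,\dots,G_m$ be independent Gaussian matrices. A \emph{noisy model} with parameters $L,\sigma>0$ has
\begin{equation}\label{eq:noisy}
M_i=\bar M_i+\sigma G_i,\qquad \max_{w\in\Sph^m}\|\bar M(w)\|\le L,
\end{equation}
where the nominal matrices $\bar M_i$ are deterministic and otherwise arbitrary. The noise is an idealized identification error.

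The \emph{Gaussian model} with damping $\mu\in\R$ is the special case
\begin{equation}\label{eq:gauss}
A=G_0-\mu I,\qquad B_i=G_i.
\end{equation}
Its drift is that of May's model of a large random system \cite{may}.

Finally, let $f,g_i$ be smooth with $f(0)=g_i(0)=0$. The \emph{monomial model} of degree $n_d$, also called the Carleman truncation, uses all monomials of degrees $1,\dots,n_d$. It is obtained by discarding the Taylor terms of degree above $n_d$ from their Lie derivatives.

\section{Problem Formulation}\label{sec:problem}

As in \cite{hanna}, inputs are unconstrained and the descent condition is imposed on all of $\R^N$.

\begin{definition}[Quadratic CLF]
A symmetric matrix $Q\succ0$ defines a CLF for \eqref{eq:system} if $\inf_uz^\top QA_uz<0$ for every $z\ne0$.
\end{definition}

\begin{definition}[Constant control]
A vector $u\in\R^m$ is a constant stabilizing input if $A_u$ is Hurwitz. A real matrix $H$ is $Q$-dissipative if $\sym(QH)\prec0$.
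\end{definition}

By Lyapunov's theorem, $H$ is Hurwitz if and only if it is $Q$-dissipative for some $Q\succ0$. Thus a constant stabilizing input always yields a quadratic CLF. Our aim is to determine how much of the converse holds when $m\ge2$.

For a given $Q$, define
\[
F(z)=(z^\top QM_iz)_{i=0}^m\in\R^{m+1},\qquad \mathcal R=\{(t,0,\dots,0):t\ge0\},
\]
and let $F(z,h)$ be the symmetric bilinear map with $F(z,z)=F(z)$. Since $z^\top QA_uz$ is affine in $u$,
\begin{equation}\label{eq:ray}
Q\text{ defines a CLF}\quad\Longleftrightarrow\quad F(z)\notin\mathcal R\ \text{ for all }z\ne0.
\end{equation}

In place of SDP-exactness, we use the following property of the model alone.

\begin{definition}[Regularity]\label{def:regular}
Let $K\ge1$. System \eqref{eq:system} is $K$-regular if:
\begin{itemize}
\item[(R1)] $\|M(w)\|\le K$ for all $w\in\Sph^m$.
\item[(R2)] For all orthonormal $w,v\in\R^{m+1}$ and every orthogonal projection $P$ of rank $j$,
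\[
\|PM(w)(I-P)\|_F^2+\|PM(v)(I-P)\|_F^2\ge\min(j,N-j)/K.
\]
\item[(R3)] For all $w\in\Sph^m$, $\zeta\in\mathbb C$ and integers $N^{3/4}\le r\le N$, at most $r$ singular values of $M(w)-\zeta I$ are smaller than $r/(KN)$.
\end{itemize}
\end{definition}

Condition (R2) excludes a subspace that is nearly invariant under two orthogonal combinations. It is a variant of the edge expansion used for quantum expanders \cite{hastings}. Condition (R3) excludes approximate eigenspaces of very large dimension.

\section{Necessity of Constant Control without SDP-Exactness}\label{sec:main}

Section~\ref{sec:example} shows that the exact converse needs some hypothesis. In Section~\ref{sec:candidate}, we extract from a CLF a constant input whose closed loop is $Q$-dissipative up to a low-rank error. Section~\ref{sec:spread} shows that, if this closed loop has many unstable eigenvalues, a good dissipative approximation forces the eigenvalues of $Q$ far apart. Section~\ref{sec:approx} shows that such a spread in turn yields a better dissipative approximation. Iterating these two steps gives the main theorem in Section~\ref{sec:constant}. Sections~\ref{sec:noisy}--\ref{sec:monomial} treat the three classes of models.

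We use the following standard facts. Let $s_r(X)$ be the $(r+1)$-th largest singular value of $X$. Then \cite{bhatia}
\begin{equation}\label{eq:sv}
s_{r+r'}(X+Y)\le s_r(X)+s_{r'}(Y),\qquad s_{r+r'}(XY)\le s_r(X)s_{r'}(Y),\qquad s_r(X)\le\|X\|_F/\sqrt r.
\end{equation}
A $1$-Lipschitz function of a Gaussian vector with covariance $I/N$ has variance at most $1/N$. It deviates by $t$ or more from its mean, or from a median, in a given direction with probability at most $e^{-Nt^2/2}$ \cite{ledoux}. For $0<\eta\le1$, every subset of the unit ball of $\R^l$ contains an $\eta$-net with at most $(3/\eta)^l$ points. The phrase ``$N$ large'' means that $N$ exceeds a threshold depending only on the fixed parameters of the statement.

\subsection{An Obstruction with Two Inputs}\label{sec:example}

The following example is built on complex squaring, a standard source of inexact relaxations.

\begin{lemma}\label{lem:example}
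Let $N\ge2$, $m=2$ and
\[
\bar M_0=I_2\oplus(-I_{N-2}),\qquad
\bar M_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\oplus0,\qquad
\bar M_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus0.
\]
If $\eta:=\max_{w\in\Sph^2}\|M(w)-\bar M(w)\|<1/5$, then $Q=I$ defines a CLF, but no constant input is stabilizing.
\end{lemma}

\begin{proof}
Let $|z|=1$ and $s=z_1^2+z_2^2$. For the nominal matrices, $F_0(z)=2s-1$ and $|(F_1(z),F_2(z))|=s$. Hence $\dist(F(z),\mathcal R)\ge\max(1-2s,s)\ge1/3$. The perturbation moves $F(z)$ by at most $\eta$, so \eqref{eq:ray} applies.

Now let $w\in\Sph^2$ with $w_0>0$. The symmetric matrix $\bar M(w)$ has at most three distinct eigenvalues, among them $w_0+(w_1^2+w_2^2)^{1/2}\ge1$. Along the segment from $\bar M(w)$ to $M(w)$, the spectrum stays in the discs of radius $\eta$ about these points. By continuity, $M(w)$ has an eigenvalue in the connected component that contains the largest point. Its real part is at least $1-5\eta>0$. Every $A_u$ is a positive multiple of such an $M(w)$.
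\end{proof}

Adding zero input matrices gives a counterexample for every $N\ge2$ and $m\ge2$.

\subsection{A Candidate Constant Input}\label{sec:candidate}

We start with a second-order optimality argument, of the kind used for index bounds on quadratic maps \cite[Ch.~20]{agrachev}.

\begin{lemma}\label{lem:multiplier}
If $Q$ defines a CLF, there are $w\in\Sph^m$ with $w_0>0$ and a subspace $\mathcal N\subset\R^N$ of codimension at most $m+2$ on which $z^\top QM(w)z$ is negative definite. Moreover, some $Q$-dissipative $H$ satisfies $\rank(M(w)-H)\le m+2$.
\end{lemma}

\begin{proof}
Let $z_*$ minimize $\dist(F(z),\mathcal R)$ on the unit sphere. The minimum $\delta$ is positive by \eqref{eq:ray}. Let $y_*$ be the point of $\mathcal R$ nearest to $F(z_*)$, and put $w=(y_*-F(z_*))/\delta$. Then $|w|=1$ and $w_0\ge0$. Set
\[
\mathcal N=\{h:\ F(z_*,h)=0,\ z_*^\top h=0\}.
\]
For $h\in\mathcal N$ and $t\in\R$, homogeneity and minimality give
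\[
|-\delta w+t^2F(h)|=|F(z_*+th)-y_*|\ge\delta(1+t^2|h|^2).
\]
Squaring and comparing the terms of order $t^2$ yields $w^\top F(h)\le-\delta|h|^2$. Negative definiteness on $\mathcal N$ survives a small change of $w$, so we may arrange $w_0>0$.

The matrix $\sym(QM(w))$ then has at most $m+2$ nonnegative eigenvalues. If $P$ projects onto the span of their eigenvectors, take $H=M(w)-tQ^{-1}P$ with $t$ large.
\end{proof}

In the next two subsections, the system is $K$-regular and normalized so that $\|M(v)\|\le1$ on $\Sph^m$. The matrix $Q$ defines a CLF, $w$ and $\mathcal N$ come from Lemma~\ref{lem:multiplier}, and $M=M(w)$. Let $d_1\ge\dots\ge d_N$ be the eigenvalues of $Q$, with orthonormal eigenvectors $e_1,\dots,e_N$. We fix $\nu\in(0,1/2]$ and $\beta\in(0,1)$, and put
\begin{equation}\label{eq:constants}
\theta=\frac{\beta\nu^2}{4},\qquad \kappa=\frac{\theta}{5K},\qquad a=\frac18\Big(\frac{\nu\theta}{10K}\Big)^2,\qquad
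k=\Big\lfloor\frac{\theta N}{4}\Big\rfloor,\qquad r_n=\Big\lfloor\frac{\theta N}{9n}\Big\rfloor.
\end{equation}
We call $R=d_{k+1}/d_{N-k}$ the \emph{spread} of $Q$. For $N$ large and $1\le n\le N^{1/5}$, we have $r_n\ge\theta N/(10n)\ge N^{3/4}$.

\subsection{Dissipative Approximation Forces Spread}\label{sec:spread}

We compare two approximate spectral projections of the form $(I-Y^n)^{-1}$, which are familiar from divide-and-conquer eigenvalue algorithms \cite{demmel}.

\begin{lemma}\label{lem:spread}
Let $N$ be large, and let $M$ have at least $\beta N$ eigenvalues with real part at least $\nu$. Let $n$ be an integer with $24/\nu^2\le n\le N^{1/5}$. If some $Q$-dissipative $H$ satisfies $s_{r_n}(M-H)\le a/n^2$, then $R\ge e^{n\nu^2/8}$.
\end{lemma}

\begin{proof}
Choose $\rho\in[e^{\nu^2/8},e^{\nu^2/4}]$ such that $Y=\rho(I-\nu M)$ has no eigenvalue of modulus one. Put $\tilde Y=\rho(I-\nu H)$.

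If $\lambda$ is an eigenvalue of $M$ with $\re\lambda\ge\nu$, then $|1-\nu\lambda|^2\le1-\nu^2$. So at least $\beta N$ eigenvalues of $Y$ have modulus at most $e^{-\nu^2/4}$. By Weyl's product inequality, the singular values of $Y^{-n}$ that exceed one have product at least $e^{n\theta N}$. Each is at most $\|Y^{-1}\|^n\le2^n$, so there are at least $\theta N$ of them. Hence $|(I-Y^n)y|\le2|y|$ on a subspace of dimension at least $\theta N$, and $\Pi=(I-Y^n)^{-1}$ satisfies
\begin{equation}\label{eq:Pi}
s_j(\Pi)\ge1/2\qquad\text{for }j<\theta N.
\end{equation}

Dissipativity gives $|Q^{1/2}\tilde Yz|\ge\rho|Q^{1/2}z|$ for all $z$. Thus $\tilde\Pi=(I-\tilde Y^n)^{-1}$ exists, and $\|Q^{1/2}\tilde\Pi Q^{-1/2}\|\le(\rho^n-1)^{-1}$. By \eqref{eq:sv},
\begin{equation}\label{eq:Pitilde}
s_{2k}(\tilde\Pi)\le\frac{s_k(Q^{-1/2})\,s_k(Q^{1/2})}{\rho^n-1}=\frac{\sqrt R}{\rho^n-1}.
\end{equation}

To compare $\Pi$ and $\tilde\Pi$, write $r=r_n$ and $\tau=\nu r/(KN)\le1$, so that $a/n^2\le\tau^2/8$. For an $n$-th root of unity $\omega$, let $T_\omega=I-\omega Y$ and $\tilde T_\omega=I-\omega\tilde Y$. Since $T_\omega=\omega\rho\nu(M-\zeta I)$ for some $\zeta\in\mathbb C$, condition (R3) gives $s_r(T_\omega^{-1})\le1/\tau$. Since $\rho\nu\le1$, we have $s_r(\tilde T_\omega-T_\omega)\le\tau^2/8$. Therefore $\tilde T_\omega$ is bounded below by $\tau/2$ on a subspace of codimension at most $2r$, that is, $s_{2r}(\tilde T_\omega^{-1})\le2/\tau$. The identities
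\[
T_\omega^{-1}-\tilde T_\omega^{-1}=T_\omega^{-1}(\tilde T_\omega-T_\omega)\tilde T_\omega^{-1},\qquad
\Pi-\tilde\Pi=\frac1n\sum_{\omega^n=1}\big(T_\omega^{-1}-\tilde T_\omega^{-1}\big)
\]
and \eqref{eq:sv} give $s_{4r}(T_\omega^{-1}-\tilde T_\omega^{-1})\le1/4$, and then $s_{4rn}(\Pi-\tilde\Pi)\le1/4$.

As $4rn+2k<\theta N$, combining this with \eqref{eq:Pi} and \eqref{eq:Pitilde} yields $R\ge(\rho^n-1)^2/16$. Finally, $\rho^n\ge e^{n\nu^2/8}\ge e^3>18$, and $(x-1)^2/16\ge x$ for $x\ge18$.
\end{proof}

\subsection{Spread Improves the Approximation}\label{sec:approx}

A large spread lets us cancel the components of $F(z)$ orthogonal to $w$ while hardly changing the component along $w$. Since $F$ has no nontrivial zero, this bounds the latter component.

\begin{lemma}\label{lem:cancel}
There are $c_0,R_0>0$, depending only on $\kappa$, such that for $N$ large, $m\le c_0N$ and $R\ge R_0$,
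\[
z^\top QMz\le R^{-\kappa/20}\,|z|\,|Qz|\qquad\text{for all }z\in\R^N.
\]
\end{lemma}

\begin{proof}
Write $F(z)=q(z)w+b(z)$, with $q(z)=z^\top QMz$ and $b(z)\in w^\perp$. Put $\varepsilon=R^{-\kappa/18}$ and $\lambda=\sqrt\kappa/8$.

We can pass from the index $k+1$ to $N-k$ in at most $9/\kappa$ steps of length at most $\kappa N/8$. So there are $k<j<j'\le N-k$ with $j'-j\le\kappa N/8$ and $d_j/d_{j'}\ge\varepsilon^{-2}$. The assertion is invariant under scaling of $Q$, so we assume $d_j\ge1/\varepsilon$ and $d_{j'}\le\varepsilon$.

\emph{Claim.} Let $\mathcal W\subset\mathcal N$ be a subspace of codimension at most $3m+4$ in $\R^N$. For each $\xi\in w^\perp$ there is $x\in\mathcal W$ with $b(x)=\xi$ and $|q(x)|\le(8\varepsilon/\lambda)|\xi|$.

To prove the claim, set
\[
\mathcal E=\operatorname{span}(e_1,\dots,e_j)\cap Q\mathcal W,\qquad
\mathcal L=\operatorname{span}(e_{j'},\dots,e_N)\cap\mathcal W.
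\]
Let $p\in\mathcal E$ and $y\in\mathcal L$ have norm at most one. Then $|Q^{-1}p|\le\varepsilon$ and $|Qy|\le\varepsilon$. For $x=Q^{-1}p+y\in\mathcal W$ and $v\in\Sph^m$, we have $v^\top F(x)=(p+Qy)^\top M(v)(y+Q^{-1}p)$, and so
\begin{equation}\label{eq:bilinear}
|v^\top F(x)-p^\top M(v)y|\le3\varepsilon.
\end{equation}
Moreover, $|q(Q^{-1}p)|\le\varepsilon$ and $|q(y)|\le\varepsilon$. Since $\sqrt{-q}$ is a norm on $\mathcal N$,
\begin{equation}\label{eq:cheap}
|q(x)|\le4\varepsilon.
\end{equation}
Taking $v=w$ in \eqref{eq:bilinear} gives $\|P_{\mathcal E}MP_{\mathcal L}\|\le7\varepsilon$.

Apply (R2) to the projection $P$ onto $\operatorname{span}(e_1,\dots,e_j)$. Its right-hand side is at least $k/K\ge\kappa N$. Passing from $P$ and $I-P$ to $P_{\mathcal E}$ and $P_{\mathcal L}$ deletes, in suitable orthonormal bases, at most $\kappa N/8+6m+8$ rows and columns, each of norm at most one. For $c_0$ small and $R_0$ large, every unit $v\in w^\perp$ therefore satisfies
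\[
\|P_{\mathcal E}M(v)P_{\mathcal L}\|_F^2\ge\kappa N-2(\kappa N/8+6m+8)-49\varepsilon^2N\ge\kappa N/2.
\]

Let $g\in\R^N$ be centered Gaussian with covariance $I/N$. The $1$-Lipschitz function $|P_{\mathcal E}M(v)P_{\mathcal L}g|$ has mean at least $(\kappa/2-1/N)^{1/2}\ge0.7\sqrt\kappa$. It is thus below $\sqrt\kappa/2$ with probability at most $e^{-\kappa N/50}$. Take a $\lambda$-net of the unit sphere of $w^\perp$ with at most $(3/\lambda)^m$ points, and note that $\Prob(|g|>2)\le1/4$. If $c_0$ is small, some $g$ with $|g|\le2$ makes the function at least $\sqrt\kappa/2$ on the whole net, and hence at least $\sqrt\kappa/4$ on the whole sphere. Fix $y=P_{\mathcal L}g/2$. Then $|y|\le1$ and
\[
|P_{\mathcal E}M(v)y|\ge\lambda|v|\qquad\text{for all }v\in w^\perp.
\]

Define $\Lambda:\mathcal E\to w^\perp$ by $v^\top\Lambda p=p^\top M(v)y$ for $v\in w^\perp$. Its adjoint is bounded below by $\lambda$, so $\Lambda$ has a right inverse $\Lambda^+$ of norm at most $1/\lambda$. By \eqref{eq:bilinear}, on the unit ball of $\mathcal E$ we have $b(Q^{-1}p+y)=\Lambda p+\psi(p)$, where $\psi$ is continuous and $|\psi|\le3\varepsilon$. We may assume $3\varepsilon\le\lambda/2$. If $|\xi|=\lambda/2$, then $p\mapsto\Lambda^+(\xi-\psi(p))$ maps this ball into itself. A Brouwer fixed point gives $x$ with $b(x)=\xi$, and \eqref{eq:cheap} is the required bound on $q(x)$. Scaling $x$ proves the claim for all $\xi$.

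Now suppose that $q(z)>(8\varepsilon/\lambda)|b(z)|$ for some $z$. Apply the claim with $\xi=-b(z)$ and $\mathcal W=\{x\in\mathcal N:F(z,x)=0\}$. Then $z_1=z+x$ has $F(z_1)=t_1w$ with $t_1>0$.

Next choose $h\in\mathcal N\setminus\{0\}$ with $F(z_1,h)=0$. Apply the claim with $\xi=-b(h)$ and $\mathcal W=\{x'\in\mathcal N:F(z_1,x')=F(h,x')=0\}$. Since $q(h)<0$ and $q(x')\le0$, the vector $z_2=h+x'$ has $F(z_2)=-t_2w$ with $t_2>0$. Also $F(z_1,z_2)=0$.

Hence $z_3=\sqrt{t_2}\,z_1+\sqrt{t_1}\,z_2$ satisfies $F(z_3)=0$. It is nonzero because $F(z_3,z_1)=\sqrt{t_2}\,t_1w\ne0$. This contradicts \eqref{eq:ray}.

So $q(z)\le(8\varepsilon/\lambda)|b(z)|$ for all $z$. The lemma follows because $|b(z)|\le|F(z)|\le|z||Qz|$, and $8\varepsilon/\lambda\le R^{-\kappa/20}$ for $R_0$ large.
\end{proof}

Lemma~\ref{lem:cancel} says that a small state-dependent perturbation of $M$ is dissipative. We need a constant perturbation. For this we use the completion theorem of \cite{grone}: a partially specified symmetric matrix with specified diagonal and chordal pattern has a positive semidefinite completion if all its fully specified principal submatrices are positive semidefinite. Block tridiagonal patterns are chordal.

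\begin{lemma}\label{lem:completion}
Let $\|M\|\le1$ and $0<t\le1/2$. If $z^\top QMz\le t^3|z||Qz|$ for all $z$, then some $Q$-dissipative $H$ satisfies $\|M-H\|_F\le10t\sqrt N$.
\end{lemma}

\begin{proof}
Work in the basis $e_1,\dots,e_N$. For $i\in\mathbb Z$, let block $i$ consist of the indices $j$ with $t^{-2i}\le d_j<t^{-2i-2}$, and let $P_i$ be its coordinate projection. A vector supported on two consecutive blocks satisfies $|z||Qz|\le t^{-2}z^\top Qz$. Hence $T=tQ-\sym(QM)$ is positive semidefinite on any two consecutive blocks. Let $\tilde T\succeq0$ agree with $T$ on the block tridiagonal pattern, and put
\[
\Delta=2Q^{-1}\sum_{i'\le i-2}P_i(\tilde T-T)P_{i'},\qquad H=M-2tI-\Delta.
\]
Then $\sym(Q\Delta)=\tilde T-T$, so $\sym(QH)=-\tilde T-tQ\prec0$. It remains to show that each row of $\Delta$ has norm at most $8t$.

Let $j$ lie in block $i$, and let $y$ be a unit vector supported on the blocks $i'\le i-2$. Dividing $Q,T,\tilde T$ by $d_j$ leaves $\Delta$ unchanged, so assume $d_j=1$. The eigenvalues of $Q$ in block $i-1-l$ are then at most $t^{2l}$. We have $e_j^\top\tilde Te_j\le3/2$. The triangle inequality for the seminorm defined by $\tilde T$ gives
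\[
y^\top\tilde Ty\le\frac32\Big(\sum_{l\ge1}t^l|P_{i-1-l}y|\Big)^2\le\frac32\cdot\frac{t^2}{1-t^2}\le2t^2.
\]
Thus $|e_j^\top\tilde Ty|\le\sqrt3\,t$.

For $z=y\pm te_j$, we have $|z|\le3/2$, $|Qz|\le3t/2$ and $z^\top QMz\ge-2t^2\mp2t\,e_j^\top Ty$. The hypothesis gives $2t|e_j^\top Ty|\le2t^2+\frac94t^4$, so $|e_j^\top Ty|\le2t$. Therefore $|e_j^\top\Delta y|\le2(\sqrt3+2)t\le8t$.
\end{proof}

\subsection{Constant Control for Regular Systems}\label{sec:constant}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For all $K\ge1$, $\nu>0$ and $\beta\in(0,1)$ there are $c,N_0>0$ with the following property. Let \eqref{eq:system} be $K$-regular, with $N\ge N_0$ and $1\le m\le cN$. If $Q\succ0$ defines a CLF, then there is a constant input $u$ such that $M=A_u/\sqrt{1+|u|^2}$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] Fewer than $\beta N$ eigenvalues of $M$ have real part at least $\nu$.
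\item[(b)] There is a $Q$-dissipative, hence Hurwitz, matrix $H$ with $\|M-H\|_F\le\exp(-cN^{1/5})$.
\end{itemize}
\end{theorem}

\begin{proof}
Dividing all matrices by $K$ gives a $K^3$-regular system with $\|M(v)\|\le1$ on $\Sph^m$ and the same CLFs. This changes $\nu$ and the distance in (b) only by the factor $K$. We may therefore assume this normalization. Decreasing $\nu$ strengthens (a), so we also assume $\nu\le1/2$.

Take $w$ from Lemma~\ref{lem:multiplier} and set $u_i=w_i/w_0$, so that $M=M(w)$. Suppose that (a) fails. With the constants \eqref{eq:constants}, let $t_n=\exp(-\kappa\nu^2n/480)$. Choose an integer $n_1\ge24/\nu^2$, depending only on $K,\nu,\beta$, such that for all $n\ge n_1$,
\begin{equation}\label{eq:n1}
e^{n\nu^2/8}\ge R_0,\qquad t_n\le\frac12,\qquad 10t_n\sqrt{\frac{10(n+1)}{\theta}}\le\frac{a}{(n+1)^2}.
\end{equation}
Let $c\le\min(c_0,\theta/(20n_1))$, and let $N$ be large. We show by induction that
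\begin{equation}\label{eq:induction}
R\ge e^{n\nu^2/8}\qquad\text{for all integers }n_1\le n\le N^{1/5}.
\end{equation}

Since $m+2\le r_{n_1}$, the matrix $H$ of Lemma~\ref{lem:multiplier} has $s_{r_{n_1}}(M-H)=0$. Lemma~\ref{lem:spread} gives the case $n=n_1$.

If the bound holds for $n$, then $R\ge R_0$ and $R^{-\kappa/20}\le t_n^3$. Lemmas~\ref{lem:cancel} and~\ref{lem:completion} give a $Q$-dissipative $H_n$ with
\begin{equation}\label{eq:Hn}
\|M-H_n\|_F\le10t_n\sqrt N.
\end{equation}
If $n+1\le N^{1/5}$, then \eqref{eq:sv} and \eqref{eq:n1} imply $s_{r_{n+1}}(M-H_n)\le a/(n+1)^2$. Lemma~\ref{lem:spread} now gives the bound for $n+1$. This proves \eqref{eq:induction}.

Finally, \eqref{eq:Hn} with $n=\lfloor N^{1/5}\rfloor$ gives (b), after decreasing $c$.
\end{proof}

The constants do not depend on $Q$, on its condition number, or on the decay rate that it certifies.

\subsection{Noisy Models}\label{sec:noisy}

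Any fixed positive noise level makes a large model regular with high probability.

\begin{lemma}\label{lem:regular}
For all $L,\sigma>0$ there are $K\ge1$ and $c>0$ such that, for $N$ large and $m\le cN$, the noisy model \eqref{eq:noisy} is $K$-regular with probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
A common rescaling only changes $K$ and $L$, so let $\sigma=1$. For orthonormal $w,v$, the matrices $G(w)$ and $G(v)$ are independent Gaussian matrices.

\emph{(R1).} A Gaussian matrix has $\mathbb E\|G\|\le2$ \cite{davidson}, so $\Prob(\|G\|>3)\le e^{-N/2}$. A $\frac14$-net of $\Sph^m$ gives
\begin{equation}\label{eq:norm}
\Prob\Big(\max_{w\in\Sph^m}\|G(w)\|>4\Big)\le12^{m+1}e^{-N/2}.
\end{equation}
Outside this event, $\|M(w)\|\le L':=L+4$. We use this bound whenever we pass from a net to the whole parameter set.

\emph{(R2).} Let $1\le j<N$, $j_*=\min(j,N-j)$ and $D=j(N-j)\ge j_*N/2$. For fixed $P,w,v$, the pair of matrices in (R2) is a Gaussian vector in dimension $2D$ with covariance $I/N$. Its norm is at most $t\sqrt{j_*}$ with probability at most
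\[
\Big(\frac{N}{2\pi}\Big)^D\frac{(\pi t^2j_*)^D}{D!}\le(et^2)^D.
\]
By \cite{szarek}, the projections of rank $j$ have an $\eta$-net in operator norm with at most $(C_0/\eta)^D$ points, where $C_0\ge1$ is absolute and $0<\eta\le1$. The orthonormal pairs have an $\eta$-net with at most $(5/\eta)^{2m+2}$ points.

The difference of two projections of rank $j$ has rank at most $2j_*$. Moving to the nets therefore changes each of the two matrices by at most $(2\sqrt2+1)L'\eta\sqrt{j_*}$ in Frobenius norm, and the pair by at most $6L'\eta\sqrt{j_*}$. Choose $t=(12e^2C_0L')^{-1}$ and $\eta=t/(12L')$. A union bound shows that the pair has norm at least $t\sqrt{j_*}/2$ for all $j,P,w,v$, except with probability at most $Ne^{-(N-1)}(5/\eta)^{2m+2}$.

\emph{(R3).} Only $|\zeta|\le L'+1$ needs attention. Fix $w,\zeta,r$, and let $X=M(w)-\zeta I$ and $l=\lfloor r/3\rfloor\ge r/4$. We begin with the negative second moment argument of Tao and Vu \cite{taovu}.

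Let $X'$ consist of the first $N-l$ columns of $X$. Let $\delta_i$ be the distance of its $i$-th column from the complex span of its other columns. Conditionally on those columns, $\delta_i$ is a $1$-Lipschitz function of a Gaussian vector, and $\mathbb E\delta_i^2\ge(l+1)/N$. Thus $\mathbb E\delta_i\ge\sqrt{l/N}$ and $\Prob(\delta_i\le\frac12\sqrt{l/N})\le e^{-l/8}$. With probability greater than $1/2$, it follows that
\[
\operatorname{trace}\big((X'^*X')^{-1}\big)=\sum_i\delta_i^{-2}\le4N^2/l.
\]
In that event, at most $l$ singular values of $X'$ lie below $l/(2N)$. By interlacing, at most $2l$ singular values of $X$ do.

Let $\phi(X)$ be the Euclidean norm of the $3l$ smallest singular values of $X$. It is the distance to the complex matrices of rank at most $N-3l$, so it is $1$-Lipschitz. We have shown that its median is at least $l^{3/2}/(2N)$. Hence
\[
\Prob\big(\phi(X)\le l^{3/2}/(4N)\big)\le e^{-l^3/(32N)}\le e^{-N^{5/4}/2048}.
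\]
Take a union bound over $r$ and over a $1/N$-net of the pairs $(w,\zeta)$, which has $e^{O(N\log N)}$ points. Passing from the net changes $\phi$ by at most $(L'+1)/\sqrt N$. So $\phi(X)\ge l^{3/2}/(8N)$ for all $w,\zeta,r$, except with probability at most $e^{-N}$. The $3l$-th smallest singular value is then at least $l/(8\sqrt3N)\ge r/(56N)$, which gives (R3).

For small $c$, the three failure probabilities sum to at most $e^{-cN}$.
\end{proof}

\begin{theorem}\label{thm:noisy}
For all $L,\sigma,\nu>0$ and $\beta\in(0,1)$ there are $c,N_0>0$ such that the following holds for every noisy model \eqref{eq:noisy} with $N\ge N_0$ and $1\le m\le cN$. With probability at least $1-e^{-cN}$, for every $Q\succ0$ that defines a CLF, there is a constant input satisfying (a) or (b) of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
The event in Lemma~\ref{lem:regular} does not involve $Q$. Apply Theorem~\ref{thm:main} on this event.
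\end{proof}

One cannot replace this conclusion by the existence of a constant stabilizing input. Indeed, take the nominal matrices of Lemma~\ref{lem:example} and $\sigma\le1/25$. By \eqref{eq:norm}, with exponentially high probability the noisy model has a quadratic CLF and no constant stabilizing input.

\subsection{Exact Equivalence for Gaussian Models}\label{sec:gauss}

To exclude both (a) and (b), we need instability that is uniform in $w$ and survives small perturbations. We use two known results.

First, by Ben Arous and Zeitouni \cite{benarous}, the empirical eigenvalue distribution of a real Gaussian matrix satisfies a large deviation principle at speed $N^2$. The rate function is good and vanishes only at the uniform law on the unit disc. So a weakly closed set of measures that omits this law has probability at most $e^{-c_1N^2}$, for some $c_1>0$ and $N$ large.

Second, the eigenvalues of two $N\times N$ matrices $X,Y$ can be paired so that paired eigenvalues differ by at most \cite[Sec.~VIII.1]{bhatia}
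\begin{equation}\label{eq:matching}
4(\|X\|+\|Y\|)^{1-1/N}\|X-Y\|^{1/N}.
\end{equation}

This bound is useful only for exponentially small perturbations. We reach polynomially small ones by estimating the volume of a tube with B\'ezout's theorem, in the spirit of \cite{lotz}.

\begin{lemma}\label{lem:robust}
For each $x\in(0,1)$ there are $\beta,c>0$ such that the following holds for $N$ large and $m\le cN$, with probability at least $1-e^{-cN}$. For all $w\in\Sph^m$ and all real $\Delta$ with $\|\Delta\|_F\le N^{-7}$, the matrix $G(w)+\Delta$ has at least $\beta N$ eigenvalues with real part at least $x$.
\end{lemma}

\begin{proof}
Let $x'=(1+x)/2$, and let $2\beta$ be the mass of $\{\re\zeta>x'\}$ under the uniform law on the disc. Let $\Omega\subset\R^{N\times N}$ be the open set of matrices with fewer than $\beta N$ eigenvalues of real part at least $x$. Define $\Omega'\supset\Omega$ in the same way with $x'$. By \cite{benarous}, a Gaussian matrix satisfies $\Prob(G\in\Omega')\le e^{-c_1N^2}$.

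\emph{Step 1: changing a few entries.} For a set $J$ of matrix positions, let $\pi_J$ be the probability that $G$ agrees outside $J$ with some $Y\in\Omega$ of norm less than $5$. By \eqref{eq:matching}, there is $C_1=C_1(x)$ such that changing each entry of such a $Y$ by at most $e^{-C_1N}$ gives a matrix in $\Omega'$. The density of an entry of $G$ is at least $e^{-18N}$ on $[-6,6]$. With $C_2=C_1+18$, Fubini's theorem gives $\Prob(G\in\Omega')\ge\pi_Je^{-C_2N|J|}$. Thus
\begin{equation}\label{eq:piJ}
\pi_J\le e^{-c_1N^2/2}\qquad\text{if }|J|\le c_2N,\quad c_2=c_1/(2C_2).
\end{equation}

\emph{Step 2: the tube around $\Omega$.} Put $\varepsilon=N^{-6}$ and
\[
p(X)=\det\big((X-xI)\otimes I+I\otimes(X-xI)\big)^2.
\]
This is a nonzero polynomial of degree $2N^2$. It vanishes on $\partial\Omega$, because a matrix there has an eigenvalue $\lambda$ with $\lambda+\bar\lambda=2x$. Hence the sets $\Omega_t=\{Y\in\Omega:p(Y)\ge t\}$, $t>0$, are closed. As $t\downarrow0$, they increase to a dense subset of $\Omega$.

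Fix a regular value $t>0$ of $p$, and let
\[
U_t=\{X\notin\Omega:\ \|X\|\le4,\ \dist(X,\Omega_t)<\varepsilon\}.
\]
If $X\in U_t$ and $Y$ is a nearest point of $\Omega_t$, then $p(Y)=t$ and $X-Y$ is a multiple of $\nabla p(Y)$. Write $V=s\nabla p(Y)$ for $s\in\R$. Then $U_t$ lies in the image, under $(Y,s)\mapsto Y+V$, of the $N^2$-dimensional manifold
\[
\Sigma=\{(Y,s):\ Y\in\Omega,\ \|Y\|<5,\ p(Y)=t,\ \|V\|_F<\varepsilon\}.
\]
Let $\varphi$ be the density of $G$, and let $\varphi_{J^c}$ be the density of its entries outside $J$. Expand the form $\bigwedge_e(dY_e+dV_e)$, where $e$ runs over matrix positions. The area formula gives
\begin{equation}\label{eq:area}
\Prob(G\in U_t)\le\sum_J\int_\Sigma\varphi(Y+V)\,|dY_{J^c}\wedge dV_J|.
\end{equation}
On $\Sigma$ we have $\exp(N\|Y\|_F\|V\|_F)\le2$, and therefore $\varphi(Y+V)\le2N^{|J|/2}\varphi_{J^c}(Y_{J^c})$.

Consider the map $(Y,s)\mapsto(Y_{J^c},V_J)$ on $\Sigma$. A preimage of $(y,v)$ with nonzero Jacobian is a nonsingular solution $(Y_J,s)$ of the $|J|+1$ equations
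\[
p(Y)=t,\qquad s\,\partial_ep(Y)=v_e\quad(e\in J),
\]
in which $Y_{J^c}=y$ is fixed. By B\'ezout's theorem, there are at most $(2N^2)^{|J|+1}$ such solutions. In the image of the map, $v$ lies in $[-\varepsilon,\varepsilon]^J$ and $y$ lies in a set of Gaussian measure $\pi_J$. A second use of the area formula bounds the term $J$ of \eqref{eq:area} by
\[
2N^{|J|/2}(2N^2)^{|J|+1}(2\varepsilon)^{|J|}\pi_J.
\]
There are at most $N^{2l}$ sets $J$ of size $l$. Use \eqref{eq:piJ} for $l\le c_2N$ and $\pi_J\le1$ otherwise. For $N$ large,
\[
\Prob(G\in U_t)\le4N^2\sum_{l=0}^{N^2}(4N^{-3/2})^l\max_{|J|=l}\pi_J\le8N^2\big(e^{-c_1N^2/2}+N^{-c_2N}\big).
\]
Let $t\downarrow0$ through regular values, which is possible by Sard's theorem, and add $\Prob(G\in\Omega)$. We obtain
\begin{equation}\label{eq:tube}
\Prob\big(\|G\|\le4,\ \dist(G,\Omega)<N^{-6}\big)\le N^{-c_2N/2}.
\end{equation}

\emph{Step 3: uniformity in $w$.} Apply \eqref{eq:tube} at each point of an $N^{-7}$-net of $\Sph^m$ with at most $N^{8(m+1)}$ points, and use \eqref{eq:norm}. For small $c$, with probability at least $1-e^{-cN}$, every $w\in\Sph^m$ satisfies
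\[
\dist(G(w),\Omega)\ge N^{-6}-4\sqrt N\,N^{-7}>N^{-7}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gauss}
For each real $\mu\ne1$ there are $c,N_0>0$ such that the following holds for the Gaussian model \eqref{eq:gauss} with $N\ge N_0$ and $1\le m\le cN$. With probability at least $1-e^{-cN}$,
\[
\text{a quadratic CLF exists}\iff\text{a constant stabilizing input exists}\iff\mu>1.
\]
\end{theorem}

\begin{proof}
Let $\mu<1$. Put $\mu_+=\max(\mu,0)$, $x=(1+\mu_+)/2$ and $\nu=x-\mu_+>0$, and take $\beta$ from Lemma~\ref{lem:robust}. Each matrix $M=A_u/\sqrt{1+|u|^2}$ equals $G(w)-\mu w_0I$ for some $w\in\Sph^m$ with $w_0>0$, so that $\mu w_0\le\mu_+$. On the event of Lemma~\ref{lem:robust}, every real matrix within distance $N^{-7}$ of $M$ therefore has at least $\beta N$ eigenvalues with real part at least $\nu$. For $N$ large, this excludes both (a) and (b) for all $u$. On the event of Theorem~\ref{thm:noisy}, there is then no quadratic CLF, and hence no constant stabilizing input.

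Let $\mu>1$, and fix an integer $n\ge1$ with $n+3<\mu^n$. Bai and Yin \cite{baiyin} proved that $\limsup_{N\to\infty}\|G_0^n\|\le n+1$ almost surely. So for $N$ large, $G_0$ lies in the set $\{X:\|X\|\le3,\ \|X^n\|\le n+2\}$ with probability greater than $1/2$. By concentration, $G_0$ is within distance $\eta=(n4^{n-1})^{-1}$ of this set with probability at least $1-e^{-N\eta^2/2}$. In that event, $\|G_0^n\|\le n+3<\mu^n$. Hence $A$ is Hurwitz, $u=0$ is stabilizing, and a quadratic CLF exists.
\end{proof}

The bound on $m$ has the right order for the nonexistence statement. If $m\ge N$, the resultant of the forms $z^\top G_1z,\dots,z^\top G_Nz$ is almost surely nonzero. These forms then have no common nontrivial zero, and $Q=I$ defines a CLF for every $\mu$.

\subsection{Exact Equivalence for Monomial Models}\label{sec:monomial}

For monomial models, positivity takes the place of randomness. The quadratic monomials form a symmetric matrix, and their linearized dynamics preserve the positive semidefinite cone. The proof carries the Perron eigenvector idea for positive switched systems \cite{blanchini} over to this cone.

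\begin{theorem}\label{thm:monomial}
Let $f,g_1,\dots,g_m$ be smooth with $f(0)=g_i(0)=0$, and let $n_d\ge2$. The monomial model of degree $n_d$ has a quadratic CLF if and only if it has a constant stabilizing input.
\end{theorem}

\begin{proof}
Only necessity needs proof. Let $J_u=Df(0)+\sum_iu_iDg_i(0)$, and let $\alpha(u)$ be the largest real part of an eigenvalue of $J_u$. The Lie derivative of a monomial of degree $j$ has no Taylor terms of lower degree. So the subspace $\mathcal W_j$ on which all coordinates of degree above $j$ vanish is invariant under every $A_u$. The eigenvalues of the diagonal block of degree $j$ are sums of $j$ eigenvalues of $J_u$. It therefore suffices to find $u$ with $\alpha(u)<0$.

Let $Q$ define a CLF, and let $\mathcal W$ be the $Q$-orthogonal complement of $\mathcal W_1$ in $\mathcal W_2$. For $z\in\mathcal W_2$, let $Z$ be the symmetric matrix whose entry $Z_{ab}$ is the coordinate of $z$ belonging to $x_ax_b$. The map $z\mapsto Z$ has kernel $\mathcal W_1$, so it identifies $\mathcal W$ with the symmetric matrices. It sends $A_uz$ to $J_uZ+ZJ_u^\top$. If the latter equals $\lambda Z$, then $A_uz-\lambda z\in\mathcal W_1$. Consequently, for $z\in\mathcal W$,
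\begin{equation}\label{eq:eigen}
J_uZ+ZJ_u^\top=\lambda Z\quad\Longrightarrow\quad z^\top QA_uz=\lambda\,z^\top Qz.
\end{equation}

Regard $\mathcal Z=\{Z\succeq0:\operatorname{trace}Z=1\}$ as a compact convex subset of $\mathcal W\setminus\{0\}$. By \eqref{eq:ray}, the open sets $\{F_0-\gamma\sum_{i\ge1}F_i^2<0\}$ cover $\mathcal Z$ as $\gamma\to\infty$. They increase with $\gamma$, so one of them contains $\mathcal Z$. For this $\gamma$, the continuous feedback $u_i(Z)=-\gamma F_i(z)$ satisfies $z^\top QA_{u(Z)}z<0$ on $\mathcal Z$. Define
\[
\Gamma(Z)=\big\{Z'\in\mathcal Z:\ J_{u(Z)}Z'+Z'J_{u(Z)}^\top=2\alpha(u(Z))Z'\big\}.
\]
This set is convex. It contains $\re(vv^*)$, where $v$ is a unit eigenvector of $J_{u(Z)}$ for an eigenvalue of largest real part. The graph of $\Gamma$ is closed because $\alpha$ is continuous. Kakutani's theorem gives a point $Z\in\Gamma(Z)$. With $u=u(Z)$, \eqref{eq:eigen} yields
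\[
2\alpha(u)\,z^\top Qz=z^\top QA_uz<0,
\]
so $\alpha(u)<0$.
\end{proof}

The condition $n_d\ge2$ is needed, since the system of Lemma~\ref{lem:example} is its own monomial model of degree one.

\section{Conclusion}\label{sec:conclusion}

With two or more inputs, a quadratic CLF does not in general imply constant control stabilizability. Without assuming SDP-exactness, we proved that it does so for Taylor-truncated monomial models of degree at least two, and with exponentially high probability for large Gaussian models with noncritical damping and up to $cN$ inputs. For large regular models with up to $cN$ inputs, which include typical noisy models, the implication holds in the approximate form of Theorem~\ref{thm:main}.

The high-dimensional results are asymptotic, and their constants are too conservative to give numerical guidance at practical dictionary sizes. We do not treat the critical damping $\mu=1$ or correlated identification errors, and we do not know whether alternative (b) can be omitted. As in \cite{hanna}, the results concern CLFs on the whole lifted space. They do not rule out certificates that are required to decrease only on the image of the dictionary.

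\begin{thebibliography}{99}

\bibitem{koopman} B.~O. Koopman, ``Hamiltonian systems and transformation in Hilbert space,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~17, 1931.

\bibitem{goswami} D.~Goswami and D.~A. Paley, ``Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.

\bibitem{huang} B.~Huang, X.~Ma, and U.~Vaidya, ``Feedback stabilization using Koopman operator,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{hanna} S.~L.~N.~A. Hanna, N.~Hoischen, S.~Hirche, and A.~Lederer, ``On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems,'' arXiv:2604.09267, 2026.

\bibitem{finsler} P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Comment. Math. Helv.}, vol.~9, 1937.

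\bibitem{burer} S.~Burer and Y.~Ye, ``Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs,'' arXiv:1802.02688, 2018.

\bibitem{wang} A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan, ``A geometric view of SDP exactness in QCQPs and its applications,'' arXiv:2011.07155, 2020.

\bibitem{barvinok} A.~Barvinok and M.~Rudelson, ``When a system of real quadratic equations has a solution,'' arXiv:2106.08119, 2021.

\bibitem{subag} E.~Subag, ``Concentration for the zero set of large random polynomial systems,'' arXiv:2303.11924, 2023.

\bibitem{blanchini} F.~Blanchini, P.~Colaneri, and M.~E. Valcher, ``Co-positive Lyapunov functions for the stabilization of positive switched systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{may} R.~M. May, ``Will a large complex system be stable?'' \emph{Nature}, vol.~238, 1972.

\bibitem{hastings} M.~B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Phys. Rev. A}, vol.~76, 2007.

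\bibitem{bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{agrachev} A.~A. Agrachev and Y.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{demmel} Z.~Bai, J.~Demmel, and M.~Gu, ``An inverse free parallel spectral divide and conquer algorithm for nonsymmetric eigenproblems,'' \emph{Numer. Math.}, vol.~76, 1997.

\bibitem{grone} R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol.~58, 1984.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{szarek} S.~J. Szarek, ``Metric entropy of homogeneous spaces,'' \emph{Banach Center Publ.}, vol.~43, 1998; arXiv:math/9701213.

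\bibitem{taovu} T.~Tao and V.~Vu, ``Random matrices: Universality of ESDs and the circular law,'' with an appendix by M.~Krishnapur, \emph{Ann. Probab.}, vol.~38, 2010.

\bibitem{benarous} G.~Ben~Arous and O.~Zeitouni, ``Large deviations from the circular law,'' \emph{ESAIM Probab. Stat.}, vol.~2, pp.~123--134, 1998.

\bibitem{lotz} M.~Lotz, ``On the volume of tubular neighborhoods of real algebraic varieties,'' arXiv:1210.3742, 2012.

\bibitem{baiyin} Z.~D. Bai and Y.~Q. Yin, ``Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang,'' \emph{Probab. Theory Related Fields}, vol.~73, pp.~555--569, 1986.

\end{thebibliography}

\end{document}
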